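\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\yd}{y^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\comp}{\operatorname{comp}}

\title[Global minimization beyond the smallness condition]{Global minimization of Tikhonov functionals with sparsity constraints beyond the smallness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
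\keywords{Inverse problems, Tikhonov regularization, global optimization, sparsity, Bregman distance, oracle complexity}
\subjclass[2020]{65J20, 47J06, 90C26, 68Q25}

\begin{document}

\begin{abstract}
The globally convergent TIGRA methods for nonlinear Tikhonov functionals require a small source element. We ask what global minimization costs if this requirement is dropped and only the two conditions on the forward operator are kept: a Lipschitz continuous derivative, and a Taylor remainder bounded by the Bregman distance of the $\ell^p$-penalty. For $p=2$ the number of operator evaluations is then exponential in the number $N$ of unknowns. For $1<p<2$ it is polynomial in $N$, and the degree does not depend on the accuracy. The reason is that the two conditions together imply a remainder estimate in the larger space $\ell^{4/(4-p)}$. We show that this exponent is optimal, and we prove lower bounds which determine the order of the degree in terms of the Lipschitz constant and the size of the minimizer.
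\end{abstract}

\maketitle

\section{Introduction}

The convergence theory of Tikhonov regularization for nonlinear ill-posed problems concerns global minimizers, or points at which the functional is close to its infimum. This holds for quadratic penalties \cite{ekn89} and for general convex ones \cite{hkps07, rs06}, among them the sparsity promoting $\ell^p$-penalties of \cite{ddd04}. Since the functional is not convex, finding such points is a problem of its own.

Ramlau's TIGRA method \cite{r02, r03} solves it in Hilbert spaces by following the minimizer along a decreasing sequence of regularization parameters; see also Kokurin \cite{k10}. Wang, Anzengruber, Ramlau and Han \cite{warh15} developed a dual version for $\ell^p$-penalties with $1<p\le2$, and Zhong and Wang \cite{zw16} treated $p$-convex penalties with $p\ge2$. This line of work rests on a source condition with a small source element. More recent approaches use the structure of particular differential equations, through McCormick relaxations \cite{km26} or through estimators that replace the Tikhonov minimizer \cite{w26}.

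We adopt the setting of \cite{warh15}. An operator $F$ maps $\ell^p$ into a Hilbert space, the data satisfy $\|y-\yd\|\le\delta$, and we look for a global minimizer $\xad$ of
\begin{equation}\label{Phi}
  \Phi_\alpha(x):=\frac12\|F(x)-\yd\|^2+\alpha f_p(x),\qquad f_p(x):=\frac1p\|x\|_p^p .
\end{equation}
In \cite{warh15} the derivative $F'$ has a Lipschitz constant $L$, and the Taylor remainder of $F$ is at most $c$ times the Bregman distance of $f_p$. The source condition yields $\|F(\xad)-\yd\|\le\varrho\alpha$, and the smallness condition reads $c\varrho<1$. In this regime the cases $p=2$ and $p<2$ are treated alike, and on bounded sets the second condition on $F$ even follows from the first.

In this paper we ask whether the two conditions on $F$ are of any use for global minimization when $c\varrho>1$. The answer depends on $p$. For $p=2$ every algorithm needs exponentially many evaluations of $F$ and $F'$ in the number $N$ of unknowns, however close $c\varrho=L\varrho>1$ is to one. For $p<2$ the two conditions, imposed on the whole space as in \cite{warh15}, imply
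\begin{equation}\label{eq:intro}
  \|F(x)-F(z)-F'(z)(x-z)\|\le 4L^{1-r/2}c^{r/2}\,\|x-z\|_r^r,\qquad r=\frac4{4-p}>p .
\end{equation}
Thus the nonlinear part of $F$ reacts to small coefficients more weakly than the penalty does. This leads to the following \emph{branching Gauss--Newton method}.

\begin{itemize}
\item Try all positions for the coefficients of $\xad$ above a fixed threshold.
\item Solve a convex, linearized problem in an $\ell^r$ trust region. Its solution shows which further coefficients matter at the current accuracy.
\item Try all values on a grid for the selected coefficients, halve the radius of the trust region and repeat the previous step.
\end{itemize}

\noindent Only in the first step does the number of choices depend on $N$. If $\|\xad\|_p\le A$, the method reaches the value $\min\Phi_\alpha+\alpha\eps$, for small $\eps$, with at most
\begin{equation}\label{eq:introcost}
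  N^{\kappa}\exp\big(C\eps^{-p/(2-p)}\big),\qquad
  \kappa=C_p\,A^p(L\varrho)^{\frac p{2-p}}(c\varrho)^{\frac{2p}{(2-p)^2}},
\end{equation}
linearizations. For every fixed value $c\varrho>1$ the degree $\kappa$ is of optimal order. The Lipschitz condition alone admits no polynomial bound. The method also applies to all operators with a Lipschitz continuous derivative on $\ell^2$, and then its cost is polynomial in both $N$ and $1/\eps$. These are results on complexity: the constants are far too large for the method to be used as it stands.

Enumeration of sparse vectors is a known source of approximation schemes for nonconvex problems, for instance under $\ell^1$-constraints \cite{b15, ma16}. It rests on covering estimates such as those of \cite{s84} and gives polynomials whose degree tends to infinity as $\eps\to0$. In regularization $\eps$ has to tend to zero with the noise level, so a fixed degree is important. We are not aware of an earlier bound of this kind without a smallness condition, nor of an earlier occurrence of \eqref{eq:intro}.

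Section~\ref{sec:prelim} fixes the notation and the assumptions, and Section~\ref{sec:improve} establishes \eqref{eq:intro}. One step of the method is analyzed in Section~\ref{sec:method} and its total cost in Section~\ref{sec:global}. The lower bounds are stated in Section~\ref{sec:lower}, and the examples behind them are constructed in Section~\ref{sec:proofs}. A list of constants follows the conclusions.

\section{Preliminaries}\label{sec:prelim}

Let $I$ be a finite or countable set and $X=\ell^p(I)$ with $1<p\le2$ and $1/p+1/q=1$. We write $e_i$ for the unit vectors, $B_A$ for the closed ball of radius $A$ about zero in $X$, and $\ell^p_N$ for $X$ if $I=\{1,\dots,N\}$. Throughout, $F$ is a Fr\'echet differentiable map from $X$ into a real Hilbert space $Y$, with Taylor remainder
\[ R_F(x,z):=F(x)-F(z)-F'(z)(x-z). \]

\begin{definition}
Let $J_p(z)=(|z_i|^{p-1}\operatorname{sgn}z_i)_{i\in I}$ be the gradient of $f_p$. The Bregman distance of $x,z\in X$ is
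\[ D_{f_p}(x,z):=f_p(x)-f_p(z)-\langle J_p(z),x-z\rangle . \]
\end{definition}

The curvature of $f_p$ is described by
\[ Q_x(h):=\sum_{i:\,h_i\ne0}|x_i|^{p-2}h_i^2\in[0,\infty]. \]
For $p<2$ it is large at small coefficients. Estimates like (i) below, with a uniform bound in place of $\mu_i$, are familiar from the study of convergence rates \cite{l08}.

\begin{lemma}\label{lem:breg}\hfill
\begin{enumerate}
\item For $x,z\in X$ and $\mu_i=\max\{|x_i|,|z_i|\}$,
\[ D_{f_p}(x,z)\ge\frac{p-1}2\sum_{i:\,x_i\ne z_i}\mu_i^{p-2}(x_i-z_i)^2 . \]
\item If $G\in C^2(\IR^N)$ satisfies $|G''(x)[h,h]|\le c\,(p-1)\,Q_x(h)$ for all $x,h$, then $|R_G(x,z)|\le cD_{f_p}(x,z)$ for all $x,z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto|t|^{p-1}\operatorname{sgn}t$ is locally absolutely continuous. Taylor's formula in each coordinate therefore gives
\begin{equation}\label{eq:taylor}
  D_{f_p}(z+h,z)=(p-1)\int_0^1(1-t)\,Q_{z+th}(h)\,dt .
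\end{equation}
For $h=x-z$ we have $|z_i+th_i|\le\mu_i$, which proves (i). Comparing \eqref{eq:taylor} with Taylor's formula for $G$ proves (ii).
\end{proof}

The next conditions are the first two parts of \cite[Assumption 2.5]{warh15}. The second goes back to Resmerita and Scherzer \cite{rs06}.

\begin{assumption}\label{ass:F}
There are $L,c>0$ such that, for all $x,z\in X$,
\begin{enumerate}
\item $\|F'(x)-F'(z)\|_{\mathcal L(X,Y)}\le L\|x-z\|_p$,
\item $\|R_F(x,z)\|\le c\,D_{f_p}(x,z)$.
\end{enumerate}
\end{assumption}

The third part, the source condition, is replaced by bounds of arbitrary size.

\begin{assumption}\label{ass:min}
The functional \eqref{Phi} has a global minimizer $\xad$ with
\[ \|\xad\|_p\le A\qquad\text{and}\qquad\|F(\xad)-\yd\|\le\varrho\alpha, \]
where $A,\varrho>0$ are known.
\end{assumption}

\begin{remark}\label{rem:bounds}
Every global minimizer satisfies $\Phi_\alpha(\xad)\le\Phi_\alpha(0)$, so one may take
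\[ A^p\ge\frac p{2\alpha}\|F(0)-\yd\|^2,\qquad\varrho\ge\frac1\alpha\|F(0)-\yd\| . \]
Corollary~\ref{cor:rate} gives values that stay bounded as $\alpha,\delta\to0$. Our $\varrho$ is the product denoted by $s\varrho$ in \cite{warh15}, where it is required to be less than $1/c$.
\end{remark}

We call $x$ an \emph{$\eps$-minimizer} if $\Phi_\alpha(x)\le\min\Phi_\alpha+\alpha\eps$.

\section{An improved nonlinearity condition}\label{sec:improve}

For $p<2$, functions on $\ell^p$ that are smoother than the norm are known to be severely restricted \cite{bf66}. Under Assumption~\ref{ass:F} the restriction takes a quantitative form.

\begin{theorem}\label{thm:improve}
Let $1<p<2$, let Assumption~\ref{ass:F} hold, and put
\begin{equation}\label{eq:rM}
  r=\frac4{4-p},\qquad M=4L^{1-r/2}c^{r/2}.
\end{equation}
Then $p<r<2$, and all $x,z\in X$ satisfy
\begin{equation}\label{eq:H}
  \|R_F(x,z)\|\le M\|x-z\|_r^r .
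\end{equation}
\end{theorem}

The proof adds independent noise to the coefficients. By Lindeberg's replacement argument \cite{l22}, the mean of $F$ changes only by the sum of the variances, even if the noise is large in $\ell^p$. At the same time the noise moves the coefficients away from zero, to where $f_p$, and hence $F$, has little curvature.

\begin{proof}
We have $r-p=(2-p)^2/(4-p)>0$ and $4/3<r<2$. Write $h=x-z$. By continuity we may suppose that $h$ has finite support, which we label $\{1,\dots,n\}$. Let $\xi=\sum_{i\le n}\xi_ie_i$, where the $\xi_i$ are independent and uniformly distributed on intervals $[-t_i,t_i]$, and let $\bar F(u):=\IE F(u+\xi)$.

The point $u^{i-1}:=u+\sum_{l<i}\xi_le_l$ is independent of $\xi_i$, so $F'(u^{i-1})\xi_ie_i$ has mean zero. Assumption~\ref{ass:F}(i) gives $\|R_F(u^i,u^{i-1})\|\le\frac L2\xi_i^2$. Hence, for every $u\in X$,
\begin{equation}\label{eq:lindeberg}
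  \|\bar F(u)-F(u)\|=\Big\|\sum_{i=1}^n\IE R_F(u^i,u^{i-1})\Big\|\le\frac L6\sum_{i=1}^nt_i^2 .
\end{equation}

Let $\Lambda_hF(u):=F(u+h)-2F(u)+F(u-h)$. Since this equals $R_F(u+h,u)+R_F(u-h,u)$, Assumption~\ref{ass:F}(ii) implies
\[ \|\Lambda_hF(u)\|\le c\,\Lambda_hf_p(u). \]
(In the terminology of \cite{vz89}, $cf_p$ is a control function for $F$.) The functions $\varphi_i(a):=\frac1p\IE|a+\xi_i|^p$ satisfy
\[ \varphi_i''(a)=\frac{p-1}{2t_i}\int_{a-t_i}^{a+t_i}|s|^{p-2}\,ds\le t_i^{p-2}, \]
because the integral is largest at $a=0$. Consequently,
\[ \|\Lambda_h\bar F(u)\|\le c\sum_i\Lambda_{h_i}\varphi_i(u_i)\le c\sum_it_i^{p-2}h_i^2 . \]
Together with \eqref{eq:lindeberg} this yields
\[ \|\Lambda_hF(u)\|\le\frac23\sum_iLt_i^2+\sum_ic\,t_i^{p-2}h_i^2 . \]
We choose $t_i^{4-p}=ch_i^2/L$. Then $Lt_i^2=c\,t_i^{p-2}h_i^2=\frac M4|h_i|^r$, and so
\begin{equation}\label{eq:second}
  \|\Lambda_hF(u)\|\le\tfrac5{12}M\|h\|_r^r
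\end{equation}
for all $u\in X$ and all finitely supported $h$.

We pass to the Taylor remainder by the dyadic summation used for Marchaud's inequality \cite[Chapter 2]{dl93}. The quotients $a_m:=2^m(F(z+2^{-m}h)-F(z))$ tend to $F'(z)h$, and
\[ a_m-a_{m+1}=2^m\Lambda_{2^{-m-1}h}F(z+2^{-m-1}h). \]
Thus \eqref{eq:second} gives
\[ \|R_F(z+h,z)\|\le\sum_{m\ge0}\|a_m-a_{m+1}\|\le\frac5{12}\cdot\frac{M\|h\|_r^r}{2^r-2}. \]
Since $2^r-2>2^{4/3}-2>1/2$, the assertion follows.
\end{proof}

The exponent cannot be increased, not even on bounded sets. The proof is given in Section~\ref{ssec:acc}.

\begin{proposition}\label{pro:sharp}
Let $1<p<2$. For large even $N$ there are smooth functions $F_N:\ell^p_N\to\IR$ which satisfy Assumption~\ref{ass:F} with constants depending only on $p$, such that for every $\tilde r>4/(4-p)$
\[ \sup_{x,z\in B_2,\ x\ne z}\frac{|R_{F_N}(x,z)|}{\|x-z\|_{\tilde r}^{\tilde r}}\to\infty\qquad\text{as }N\to\infty . \]
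\end{proposition}

\begin{remark}\label{rem:hilbert}
The method below uses only \eqref{eq:H}, on a ball and with some $r\in(p,2]$. This covers a second class of operators. Let $F=G\circ U$, where $G$ has an $L_2$-Lipschitz derivative on a Hilbert space and $U$ is the synthesis operator of a Riesz basis or frame. Then \eqref{eq:H} holds with $r=2$ and $M=\frac12L_2\|U\|^2$. An example, with $L_2=2$, is the autoconvolution operator of \cite[Section 5]{warh15}. Being quadratic, it violates Assumption~\ref{ass:F}(ii) for $p<2$, since $D_{f_p}(th,0)$ grows only like $t^p$.
\end{remark}

\section{The branching Gauss--Newton method}\label{sec:method}

For $1<p<r\le2$ and $M>0$ we set
\begin{equation}\label{eq:const}
  \Gamma:=\frac{12\varrho M}{p-1},\quad\tau:=(64\Gamma)^{-\frac1{r-p}},\quad
  \kappa:=\Big(\frac A\tau\Big)^p,\quad\nu:=\frac{p(2-r)}{2(r-p)} .
\end{equation}

\begin{assumption}\label{ass:alg}
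Assumption~\ref{ass:min} holds, and
\begin{enumerate}
\item $1<p<r\le2$ and \eqref{eq:H} holds for all $x,z\in B_{2A}$,
\item a set $I_0\subset I$ of $N<\infty$ elements is given which contains all $i$ with $|(\xad)_i|>\tau$.
\end{enumerate}
\end{assumption}

If $I$ is finite, we take $I_0=I$. If $I$ is infinite, the optimality condition
\begin{equation}\label{eq:opt}
  \alpha J_p(\xad)=-F'(\xad)^*(F(\xad)-\yd)
\end{equation}
shows that $|(\xad)_i|^{p-1}\le\varrho\sup_{x\in B_A}\|F'(x)e_i\|$. Whenever these suprema tend to zero, they determine a finite set $I_0$ independently of the desired accuracy.

Let $k:=\min\{N,\lfloor\kappa\rfloor\}$. At level $j\ge0$ the method uses
\begin{equation}\label{eq:level}
  \Delta_j:=2^{-j}A,\qquad\theta_j:=\frac{\Gamma\Delta_j^r}{A^p},\qquad\eta_j:=\frac\tau2\,\theta_j^{\nu/p}.
\end{equation}
The last level $j^*$ is the least $j\ge0$ with $4\varrho M\Delta_j^r\le\eps$.

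For $z\in B_{2A}$ and $\Delta>0$, let $P(z,\Delta)$ be the problem
\begin{equation}\label{eq:P}
\begin{aligned}
  \text{minimize}\quad&\tfrac12\|v\|^2+\alpha f_p(u)\quad\text{over }(u,v)\in X\times Y\\
  \text{subject to}\quad&\|u\|_p\le A,\quad\|u-z\|_r\le\Delta,\quad\|v\|\le\varrho\alpha,\\
  &\|F(z)+F'(z)(u-z)-\yd-v\|\le M\Delta^r .
\end{aligned}
\end{equation}
The feasible set is closed, bounded and convex in a reflexive space, and the objective is continuous and strictly convex. Hence $P(z,\Delta)$ has a unique solution if it is feasible.

Given this solution $(u,v)$ and a set $T\subset I$ of $n<\infty$ elements, we call $z'\in B_{2A}$ a \emph{successor} of $z$ if $\|z'-z\|_r\le\frac32\Delta$ and
\begin{equation}\label{eq:succ}
  z'_i=u_i\ \ (i\notin T),\qquad z'_i\in\gamma\mathbb Z\ \ (i\in T),\qquad\gamma:=\frac{\Delta}{4n^{1/r}} .
\end{equation}
For $T=\emptyset$ the only successor is $u$.

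\begin{algorithm}[ht]
\caption{The branching Gauss--Newton method}\label{alg}
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{$\yd$, $\alpha$, $A$, $\varrho$, $r$, $M$, $I_0$ and $\eps$.}
\ForEach{$S\subset I_0$ with $|S|=k$}{
  $Z_0=\{0\}$ and $Z_1=\dots=Z_{j^*}=\emptyset$\;
  \For{$j=0,\dots,j^*$}{
    \ForEach{$z\in Z_j$ for which $P(z,\Delta_j)$ is feasible}{
      compute its solution $(u,v)$, and record $u$ and $\Phi_\alpha(u)$\;
      $T=S\cup\{i\in I:|u_i|>\eta_j\}$\;
      \lIf{$j<j^*$}{add all successors of $z$ to $Z_{j+1}$}
    }
  }
}
\KwOut{a recorded point with the least value of $\Phi_\alpha$.}
\end{algorithm}

We shall show that along one branch of Algorithm~\ref{alg} every trust region contains $\xad$. Assumption~\ref{ass:alg} is in force for the rest of this section.

\subsection{The linearized problem}

A trust region in $\ell^r$ gives no control of the error in $\ell^p$. Solving \eqref{eq:P} restores this control.

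\begin{proposition}\label{pro:lin}
Let $z\in B_{2A}$ and $\|\xad-z\|_r\le\Delta$. Then $P(z,\Delta)$ is feasible, and its solution satisfies
\begin{align}
  \Phi_\alpha(u)&\le\Phi_\alpha(\xad)+2\varrho\alpha M\Delta^r+2(M\Delta^r)^2,\label{eq:value}\\
  D_{f_p}(u,\xad)&\le6\varrho M\Delta^r.\label{eq:dist}
\end{align}
\end{proposition}

\begin{proof}
Let $v^*:=F(\xad)-\yd$. By \eqref{eq:H} the pair $(\xad,v^*)$ is feasible, so
\begin{equation}\label{eq:compare}
  \tfrac12\|v\|^2+\alpha f_p(u)\le\tfrac12\|v^*\|^2+\alpha f_p(\xad)=\Phi_\alpha(\xad).
\end{equation}
The last constraint in \eqref{eq:P} and \eqref{eq:H} show that $w:=F(u)-\yd-v$ has norm at most $2M\Delta^r$. Expanding $\Phi_\alpha(u)=\frac12\|v+w\|^2+\alpha f_p(u)$ gives \eqref{eq:value}. By \eqref{eq:opt} and \eqref{eq:compare},
\begin{align*}
  \alpha D_{f_p}(u,\xad)&\le\tfrac12\|v^*\|^2-\tfrac12\|v\|^2+\langle v^*,F'(\xad)(u-\xad)\rangle\\
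  &\le\langle v^*,\,v^*-v+F'(\xad)(u-\xad)\rangle
  =\langle v^*,\,w-R_F(u,\xad)\rangle .
\end{align*}
Now $\|v^*\|\le\varrho\alpha$ and $\|R_F(u,\xad)\|\le M(2\Delta)^r\le4M\Delta^r$ yield \eqref{eq:dist}.
\end{proof}

\subsection{Localization of the error}

Estimate \eqref{eq:dist} is not a contraction, because $\varrho M$ may be large. It becomes one after the coefficients in $T$ are removed. The point is that $S$ is the same at all levels, while the rest of $T$ can be read off from $u$.

\begin{proposition}\label{pro:local}
Let $S$ contain all $i$ with $|(\xad)_i|>\tau$, and let $u\in B_A$ satisfy \eqref{eq:dist} with $\Delta=\Delta_j$. Then, for $T=S\cup\{i:|u_i|>\eta_j\}$,
\[ \sum_{i\notin T}|u_i-(\xad)_i|^r\le(\Delta_j/4)^r . \]
\end{proposition}

\begin{proof}
Put $h=u-\xad$ and $\mu_i=\max\{|u_i|,|(\xad)_i|\}$. All sums below omit the indices with $h_i=0$. Lemma~\ref{lem:breg}(i) and $u,\xad\in B_A$ give
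\begin{equation}\label{eq:two}
  \sum_i\mu_i^{p-2}h_i^2\le\Gamma\Delta_j^r,\qquad\sum_i\mu_i^p\le2A^p .
\end{equation}

First let $i\notin T$ and $\mu_i>2\eta_j$. Since $|u_i|\le\eta_j$ and $i\notin S$, we have $\mu_i=|(\xad)_i|\le\tau$ and $|h_i|\ge\mu_i/2$. Therefore
\[ |h_i|^r\le2^{2-r}\mu_i^{r-2}h_i^2\le2\tau^{r-p}\mu_i^{p-2}h_i^2 . \]
These indices contribute at most $2\tau^{r-p}\Gamma\Delta_j^r=\Delta_j^r/32$.

For the indices with $\mu_i\le2\eta_j$ we use the identity
\[ |h_i|^r=\mu_i^{r-p}\,\big(\mu_i^{p-2}h_i^2\big)^{r/2}\big(\mu_i^p\big)^{1-r/2}. \]
By \eqref{eq:level} we have $(2\eta_j)^{r-p}=\tau^{r-p}\theta_j^{1-r/2}$. H\"older's inequality and \eqref{eq:two} thus bound their contribution by
\[ \tau^{r-p}\theta_j^{1-r/2}(\Gamma\Delta_j^r)^{r/2}(2A^p)^{1-r/2}=2^{1-r/2}\tau^{r-p}\Gamma\Delta_j^r\le\Delta_j^r/32 . \]
The total is at most $\Delta_j^r/16\le(\Delta_j/4)^r$.
\end{proof}

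\subsection{Updating the trust region}

It remains to treat the coefficients in $T$.

\begin{lemma}\label{lem:update}
At level $j$ of Algorithm~\ref{alg}, each point $z$ has at most $36^{\kappa(1+4\theta_j^{-\nu})}$ successors. If $S$ is as in Proposition~\ref{pro:local} and $\|\xad-z\|_r\le\Delta_j$, then some successor satisfies $\|\xad-z'\|_r\le\Delta_{j+1}$.
\end{lemma}

\begin{proof}
Since $\|u\|_p\le A$, the size of $T$ is
\[ n\le\kappa+(A/\eta_j)^p\le\kappa(1+4\theta_j^{-\nu}). \]
For the count we may assume $n\ge1$. Every successor satisfies
\[ \sum_{i\in T}|z'_i-z_i|\le\tfrac32n^{1-1/r}\Delta_j=6n\gamma . \]
Consider the open cubes of side $\gamma$ in $\IR^T$ centered at the restrictions of the successors. They are disjoint and lie in an $\ell^1$-ball of radius $\frac{13}2n\gamma$. This ball has volume $(13n\gamma)^n/n!\le(36\gamma)^n$, so there are at most $36^n$ successors.

For the second claim, Proposition~\ref{pro:lin} shows that $u$ exists and satisfies \eqref{eq:dist}. Let $z'_i=u_i$ for $i\notin T$, and for $i\in T$ round $(\xad)_i$ towards zero to a point $z'_i\in\gamma\mathbb Z$. Then $\|z'\|_p\le2A$. The $\ell^r$-norm of $z'-\xad$ is at most $\Delta_j/4$ on $T$ by the choice of $\gamma$, and at most $\Delta_j/4$ off $T$ by Proposition~\ref{pro:local}. Hence $\|z'-\xad\|_r\le\Delta_j/2$ and $\|z'-z\|_r\le\frac32\Delta_j$.
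\end{proof}

\section{The global minimization strategy}\label{sec:global}

By a \emph{step} of Algorithm~\ref{alg} we mean the treatment of one point $z$. It consists of evaluating $F(z)$ and $F'(z)$, solving the convex problem \eqref{eq:P} exactly or finding it infeasible, and evaluating $F(u)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:alg} hold and let $0<\eps\le4\alpha\varrho^2$. Then Algorithm~\ref{alg} returns an $\eps$-minimizer. The number of steps is at most
\begin{equation}\label{eq:cost}
  \binom Nk\cdot
  \begin{cases}
    \exp(C\eps^{-\nu})&\text{if }r<2,\\[1mm]
    \big(1+16\varrho MA^2/\eps\big)^{13\kappa+1}&\text{if }r=2,
  \end{cases}
\end{equation}
where $k\le\kappa$ and $C$ depends only on $p$, $r$, $A$ and $\varrho M$.
\end{theorem}

\begin{proof}
At most $k$ coefficients of $\xad$ exceed $\tau$ in modulus, and their indices lie in $I_0$. Hence one of the sets $S$ contains them all. Moreover, $\|\xad-0\|_r\le A=\Delta_0$. For this $S$, Lemma~\ref{lem:update} and induction give a point $z\in Z_{j^*}$ with $\|\xad-z\|_r\le\Delta_{j^*}$. Since $M\Delta_{j^*}^r\le\eps/(4\varrho)\le\varrho\alpha$, estimate \eqref{eq:value} shows that the corresponding $u$ satisfies
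\[ \Phi_\alpha(u)-\Phi_\alpha(\xad)\le4\varrho\alpha M\Delta_{j^*}^r\le\alpha\eps . \]
The output is at least as good.

By Lemma~\ref{lem:update} the number of steps is at most
\[ \binom Nk(j^*+1)\,36^{\kappa E},\qquad E:=\sum_{j<j^*}(1+4\theta_j^{-\nu}). \]
This proves \eqref{eq:cost} if $j^*=0$. Otherwise the minimality of $j^*$ gives
\[ 2^{r(j^*-1)}<4\varrho MA^r/\eps\qquad\text{and}\qquad\theta_{j^*-1}>\eps/A^p . \]
If $r<2$, then $\nu>0$, and $\theta_{j-1}=2^r\theta_j$ implies
\[ E\le j^*+\frac{4(A^p/\eps)^\nu}{1-2^{-r\nu}} . \]
As $j^*$ grows only logarithmically in $1/\eps$, the first bound follows. If $r=2$, then $E=5j^*$. The second bound follows from $36^5<4^{13}$ and $j^*+1\le4^{j^*}<16\varrho MA^2/\eps$.
\end{proof}

Together with Theorem~\ref{thm:improve} this answers our question for $p<2$.

\begin{corollary}\label{cor:main}
Let $X=\ell^p_N$ with $1<p<2$, and let Assumptions~\ref{ass:F} and \ref{ass:min} hold with arbitrary constants. For $0<\eps\le4\alpha\varrho^2$, an $\eps$-minimizer is found within the number of steps given in \eqref{eq:introcost}. Here $C_p$ depends only on $p$, and $C$ only on $p$, $A$, $L\varrho$ and $c\varrho$.
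\end{corollary}

\begin{proof}
With \eqref{eq:rM} we have $\varrho M=4(L\varrho)^{1-r/2}(c\varrho)^{r/2}$ and
\[ \nu=\frac{p(1-r/2)}{r-p}=\frac p{2-p},\qquad\frac{pr/2}{r-p}=\frac{2p}{(2-p)^2}. \]
Insert this into \eqref{eq:const} and \eqref{eq:cost}, and use $\binom Nk\le N^\kappa$.
\end{proof}

The degree $\kappa$ depends on $\alpha$ and $\delta$ only through $A$ and $\varrho$. It stays bounded as $\delta\to0$ under a variational source condition of the type introduced in \cite{hkps07}, whatever the size of its constants.

\begin{corollary}\label{cor:rate}
Let $F(\xd)=y$, and suppose that there are $\beta_1,\beta_2>0$ with
\begin{equation}\label{eq:vsc}
  \beta_1D_{f_p}(x,\xd)\le f_p(x)-f_p(\xd)+\beta_2\|F(x)-y\|\qquad(x\in X).
\end{equation}
Let $0<\delta\le1$ and $\alpha=\delta/\beta_2$, and suppose that $\Phi_\alpha$ has a minimizer. Then Assumption~\ref{ass:min} holds with $\varrho=3\beta_2$ and $A^p=\|\xd\|_p^p+\beta_2$. If Assumption~\ref{ass:alg} holds with these constants, Theorem~\ref{thm:main} applies with $\eps=\beta_2\delta$, and the output $\hat x$ satisfies
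\[ D_{f_p}(\hat x,\xd)\le3\beta_2\delta/\beta_1 . \]
\end{corollary}

\begin{proof}
Let $x$ be an $\eps$-minimizer with $\eps\ge0$, and let $t=\|F(x)-\yd\|$. Comparison with $\xd$ gives
\[ \tfrac12t^2+\alpha f_p(x)\le\tfrac12\delta^2+\alpha f_p(\xd)+\alpha\eps . \]
With \eqref{eq:vsc} and $\|F(x)-y\|\le t+\delta$ we obtain
\[ \tfrac12(t-\delta)^2+\alpha\beta_1D_{f_p}(x,\xd)\le2\delta^2+\alpha\eps . \]
For $\eps=0$ the two inequalities yield $\|x\|_p\le A$ and $t\le3\delta=\varrho\alpha$. For $\eps=\beta_2\delta\le4\alpha\varrho^2$ the second yields the error bound.
\end{proof}

In particular, for the operators of Remark~\ref{rem:hilbert} that satisfy \eqref{eq:vsc}, the rate $O(\delta)$ is attained with a number of steps polynomial in $N$ and $1/\delta$.

\section{Lower bounds}\label{sec:lower}

We use the oracle model of Nemirovsky and Yudin \cite{ny83}. Fix $\alpha,A,\varrho>0$, and let $X=\ell^p_N$ and $Y=\IR$. Among the pairs $(F,\yd)$ that satisfy Assumption~\ref{ass:min}, we consider three classes:
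\begin{itemize}
\item $\mathcal P(L,c)$, where Assumption~\ref{ass:F} holds,
\item $\mathcal P(L,\infty)$, where only its part (i) is required,
\item $\mathcal H(r,M)$, where \eqref{eq:H} holds on $X$.
\end{itemize}
An algorithm knows $\yd$ and all constants. It generates points $z_1,z_2,\ldots\in\IR^N$, each of which may depend on a random seed and on the values of $F$ and $F'$ at the earlier points. Let $\comp(\mathcal C;N,\eps)$ be the least $n$ such that, for some algorithm and every problem in the class $\mathcal C$, one of $z_1,\dots,z_n$ is an $\eps$-minimizer with probability at least $1/2$. Each step of Algorithm~\ref{alg} uses at most two points.

\subsection{Dependence on the dimension}

The following theorem is proved in Section~\ref{ssec:dim}.

\begin{theorem}\label{thm:dim}
In each of the following cases there is $\eps_0>0$, independent of $N$ and $\alpha$, such that the stated bound holds for all $0<\eps\le\eps_0$.
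\begin{enumerate}
\item Let $1<p<2$ and $c\varrho>1$. There is $b>0$, depending only on $p$ and $c\varrho$, such that for $k_0=\lfloor bA^p(L\varrho)^{p/(2-p)}\rfloor$ and $N\ge k_0$,
\[ \comp(\mathcal P(L,c);N,\eps)\ge\frac12\binom N{k_0}. \]
\item Let $1<p<r\le2$. The same bound holds for $\mathcal H(r,M)$ with $k_0=\lfloor b\kappa\rfloor$, where $b>0$ depends only on $p$ and $r$.
\item Let $p=2$ and $\varrho\min\{L,c\}>1$. Then
\[ \comp(\mathcal P(L,c);N,\eps)\ge\tfrac12\exp(3N/8). \]
\end{enumerate}
\end{theorem}

Thus the degree in Theorem~\ref{thm:main} is of optimal order, and so is the degree in Corollary~\ref{cor:main} for fixed $c\varrho>1$. No value $c\varrho>1$ guarantees a bound independent of the dimension. In all our examples an $f_p$-minimizing solution $\xd$ satisfies the source condition $J_p(\xd)=F'(\xd)^*\omega$ with $\omega=\varrho$. The parameter is $\alpha=\delta/|\omega|$, and $\xd$ itself minimizes $\Phi_\alpha$. The difficulty therefore lies entirely in finding the minimizer.

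\subsection{Dependence on the accuracy}

The next result is proved in Section~\ref{ssec:acc}.

\begin{theorem}\label{thm:acc}
Let $1<p<2$. There is $C_1>0$, depending only on $p$, such that the following hold for all sufficiently large even $N$.
\begin{enumerate}
\item If $p<r<2$ and $\varrho MA^{r-p}\ge C_1$, then with $\nu$ from \eqref{eq:const},
\[ \comp\big(\mathcal H(r,M);N,\tfrac14A^pN^{-1/\nu}\big)\ge\tfrac12\exp(N/16). \]
\item If $L\varrho A^{2-p}\ge C_1$ and $c\varrho\ge C_1$, then with $\nu=p/(2-p)$,
\[ \comp\big(\mathcal P(L,c);N,\tfrac14A^pN^{-1/\nu}\big)\ge\tfrac12\exp(N^{2/q}/64). \]
\item If $L\varrho A^{2-p}\ge C_1$, then for some $\eps_0>0$ depending only on $p$ and $A$,
\[ \comp(\mathcal P(L,\infty);N,\eps_0)\ge\tfrac12\exp(N^{2/q}/64). \]
\end{enumerate}
\end{theorem}

By (i), the exponent $\nu$ in \eqref{eq:cost} cannot be decreased. In (ii) we have $2\nu/q=\nu-1$, so the best exponent in \eqref{eq:introcost} lies between $\nu-1>0$ and $\nu$. Part (iii) shows that Assumption~\ref{ass:F}(ii) cannot be dropped. Nor can it be restricted to bounded sets, where it follows from the Lipschitz condition with constants independent of $N$ \cite[Remark 2.6]{warh15}.

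\section{Proofs of selected results}\label{sec:proofs}

In this section $C$ denotes absolute constants. We use Hoeffding's inequality \cite{h63}: if $\sigma$ is uniformly distributed on $\{-1,1\}^N$, then
\begin{equation}\label{eq:hoeff}
  \mathbb P(\langle\sigma,w\rangle\ge t)\le\exp\big(-t^2/(2\|w\|_2^2)\big)\qquad(w\ne0,\ t>0).
\end{equation}
The following lemma adapts the classical argument of hiding a small well \cite{ny83} to Tikhonov functionals.

\begin{lemma}\label{lem:hide}
Let $\Sigma$ be a finite set, let $G_0$ and $G_\sigma$, $\sigma\in\Sigma$, be smooth functions on $\IR^N$, and let $K_\sigma\subset\IR^N$ be closed. Suppose that, for some $\zeta,d>0$,
\begin{enumerate}
\item $G_\sigma=G_0$ outside $K_\sigma$, and each point lies in $K_\sigma$ for at most $\zeta|\Sigma|$ indices $\sigma$,
\item $f_p-G_\sigma$ has a global minimizer $\xd_\sigma$ and exceeds its minimum by at least $d$ outside $K_\sigma$,
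\item $G_\sigma(\xd_\sigma)$ does not depend on $\sigma$.
\end{enumerate}
For $s>0$ put
\[ F_\sigma(x):=\varrho^{-1}s^pG_\sigma(x/s),\qquad y:=F_\sigma(s\xd_\sigma),\qquad\yd:=y+\varrho\alpha . \]
Then $s\xd_\sigma$ minimizes the Tikhonov functional of $(F_\sigma,\yd)$ and has residual $\varrho\alpha$. If a class $\mathcal C$ contains all these problems and $\eps<s^pd$, then $\comp(\mathcal C;N,\eps)\ge1/(2\zeta)$.
\end{lemma}

\begin{proof}
Up to an additive constant,
\[ \Phi_\alpha(sx)=\tfrac12(F_\sigma(sx)-y)^2+\alpha s^p(f_p-G_\sigma)(x). \]
Both terms are minimal at $\xd_\sigma$. By (ii), every $\eps$-minimizer lies in $sK_\sigma$.

Fix the seed, and let $z_1,\dots,z_n$ be the points generated when the algorithm receives the values and derivatives of $F_0(x):=\varrho^{-1}s^pG_0(x/s)$. If none of them lies in the closed set $sK_\sigma$, the algorithm generates the same points for $F_\sigma$, and fails. For each seed it therefore succeeds for at most $n\zeta|\Sigma|$ indices. Averaging over the seed gives $n\zeta\ge1/2$.
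\end{proof}

The point $s\xd_\sigma$ minimizes $f_p-\varrho F_\sigma$. It is therefore an $f_p$-minimizing solution of $F_\sigma(x)=y$ with source element $\omega=\varrho$, as claimed after Theorem~\ref{thm:dim}. If $G_\sigma$ satisfies the conditions of Assumption~\ref{ass:F} or \eqref{eq:H} with constants $L_0$, $c_0$, $M_0$, then the respective constants of $F_\sigma$ are
\begin{equation}\label{eq:scale}
  s^{p-2}L_0/\varrho,\qquad c_0/\varrho,\qquad s^{p-r}M_0/\varrho .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dim}}\label{ssec:dim}

Fix a smooth $\psi:\IR\to[0,1]$ with $\psi(0)=1$ that vanishes outside $(-\frac14,\frac14)$. The function $x\mapsto\psi(\|x-w\|_2^2)$ is supported in the Euclidean ball of radius $\frac12$ about $w$. Its first two derivatives are bounded by $C$ with respect to the Euclidean norm.

(i) For $a\in(0,1]$ let
\[ g(t):=\tfrac1p|t|^p\,\psi(a\log|t|),\qquad g(0):=0 . \]
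This function is smooth and has compact support in $\IR\setminus\{0\}$. It satisfies $g(t)\le\frac1p|t|^p$, with equality at $t=0$ and $t=1$. With $\psi$ and its derivatives evaluated at $a\log|t|$,
\[ g''(t)=|t|^{p-2}\Big((p-1)\psi+\frac{2p-1}p\,a\psi'+\frac{a^2}p\,\psi''\Big), \]
so $|g''(t)|\le(p-1+Ca)|t|^{p-2}$.

Let $\Sigma$ consist of the vectors in $\{0,1\}^N$ with exactly $k_0$ ones, and put
\[ G_0(x):=\sum_{i=1}^Ng(x_i),\qquad G_\sigma(x):=G_0(x)+a\,\psi(\|x-\sigma\|_2^2). \]
The balls $K_\sigma:=\{x:\|x-\sigma\|_2\le\frac12\}$ are disjoint. The function $f_p-G_\sigma$ is nonnegative outside $K_\sigma$ and attains its minimum $-a$ at $\sigma$. Also $G_\sigma(\sigma)=k_0/p+a$. Lemma~\ref{lem:hide} thus applies with $d=a$ and $\zeta=1/\binom N{k_0}$.

On $K_\sigma$ we have $\|x\|_\infty\le\frac32$, and hence $\|h\|_2^2\le\frac32Q_x(h)$. Therefore, for all $x$ and $h$,
\[ |G_\sigma''(x)[h,h]|\le(p-1+Ca)\,Q_x(h). \]
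Since $c\varrho>1$, we can fix $a$ so that $c_0:=1+Ca/(p-1)\le c\varrho$. By Lemma~\ref{lem:breg}(ii), $G_\sigma$ satisfies Assumption~\ref{ass:F}(ii) with constant $c_0$. The Euclidean operator norm of $G_\sigma''$ is at most $L_0:=\|g''\|_\infty+C$. As $\|\cdot\|_2\le\|\cdot\|_p$, Assumption~\ref{ass:F}(i) holds with constant $L_0$, which depends only on $p$ and $c\varrho$.

Take $s=(L_0/(L\varrho))^{1/(2-p)}$ and $k_0=\lfloor(A/s)^p\rfloor$. Then $\|s\sigma\|_p\le A$, and by \eqref{eq:scale} all the problems belong to $\mathcal P(L,c)$. This proves (i) with $b=L_0^{-p/(2-p)}$ and $\eps_0=as^p/2$.

(ii) Use the same functions with $a=1$. The bounds on the first two derivatives give
\begin{align*}
  |R_{G_\sigma}(x+h,x)|&\le C\sum_i\min\{|h_i|,h_i^2\}+C\min\{\|h\|_2,\|h\|_2^2\}\\
  &\le M_0\|h\|_r^r
\end{align*}
with an absolute constant $M_0$. Take $s=(M_0/(\varrho M))^{1/(r-p)}$ and $k_0=\lfloor(A/s)^p\rfloor$. The claim follows as before, because $s/\tau$ depends only on $p$ and $r$.

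(iii) Let $\Sigma=\{-1,1\}^N$ and $\xd_\sigma=N^{-1/2}\sigma$, and put
\[ G_0:=f_2,\qquad G_\sigma(x):=f_2(x)+a\,\psi(\|x-\xd_\sigma\|_2^2). \]
Assumption~\ref{ass:F} holds with $L_0=c_0=1+Ca$, which is at most $\varrho\min\{L,c\}$ for small $a$. Let $K_\sigma$ be the closed Euclidean ball of radius $\frac12$ about $\xd_\sigma$. A point $x\in K_\sigma$ is nonzero and satisfies
\[ N^{-1/2}\langle\sigma,x\rangle\ge\tfrac12\big(\|x\|_2^2+\tfrac34\big)\ge\tfrac{\sqrt3}2\|x\|_2 . \]
By \eqref{eq:hoeff} we may take $\zeta=\exp(-3N/8)$. Lemma~\ref{lem:hide} with $d=a$ and $s=A$ completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:acc} and Proposition~\ref{pro:sharp}}\label{ssec:acc}

Let $N$ be even, and let $\Sigma$ consist of the vectors $\sigma\in\{-1,1\}^N$ with $\sigma_{2l}=-\sigma_{2l-1}$ for all $l$. For $\sigma$ uniform on $\Sigma$, \eqref{eq:hoeff} gives
\begin{equation}\label{eq:hoeff2}
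  \mathbb P(\langle\sigma,w\rangle\ge t)\le\exp\big(-t^2/(4\|w\|_2^2)\big).
\end{equation}
Fix $\lambda_p\in(0,\frac12]$ with $\lambda_p^2<2^p/p-2+1/q$; the right-hand side is positive by Young's inequality. For $0<\lambda\le\lambda_p$ put
\[ \bar x:=N^{-1/p}(1,\dots,1),\qquad t:=\lambda N^{-1/p},\qquad x_\sigma:=\bar x+t\sigma . \]
All three examples have the form
\[ G_0(x)=\langle J_p(\bar x),x\rangle,\qquad G_\sigma=G_0+W_\sigma, \]
where $W_\sigma$ vanishes outside $K_\sigma$ and
\begin{equation}\label{eq:W}
  0\le W_\sigma\le2\lambda^2=W_\sigma(x_\sigma).
\end{equation}
In each example the functions $W_\sigma$ arise from one another by permutations of the coordinates.

We first check conditions (ii) and (iii) of Lemma~\ref{lem:hide}. Up to a constant, $f_p-G_\sigma$ equals the coercive function $D_{f_p}(\cdot,\bar x)-W_\sigma$, which is nonnegative outside $K_\sigma$. By \eqref{eq:taylor} and $\lambda\le\frac12$,
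\[ D_{f_p}(x_\sigma,\bar x)\le\tfrac{p-1}2\,2^{2-p}\lambda^2\le\lambda^2 . \]
Hence its minimum is at most $-\lambda^2$, and (ii) holds with $d=\lambda^2$. Choosing the minimizers $\xd_\sigma$ as permutations of one another gives (iii). They satisfy
\[ \tfrac1p\|\xd_\sigma\|_p^p-\|\xd_\sigma\|_p+\tfrac1q\le D_{f_p}(\xd_\sigma,\bar x)\le\lambda^2 . \]
The left-hand side increases with the norm on $[1,\infty)$, so $\|\xd_\sigma\|_p\le2$ by the choice of $\lambda_p$. We take $s=A/2$. Then Assumption~\ref{ass:min} holds, and $\frac14A^p\lambda^2<s^pd$.

In view of \eqref{eq:scale}, it remains to define $W_\sigma$, to bound its constants in terms of $p$ alone, and to determine $\zeta$. Fix a smooth $\phi:\IR\to[0,2]$ that vanishes on $(-\infty,\frac12]$ and equals $2$ on $[1,\infty)$. In parts (i) and (ii) we choose
\begin{equation}\label{eq:lambda}
  \lambda^2=N^{-1/\nu},\qquad\text{which is equivalent to}\qquad Nt^r=\lambda^2 .
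\end{equation}
Here $r=4/(4-p)$ in part (ii). For large $N$ we have $\lambda\le\lambda_p$.

\medskip
\emph{Proof of Theorem~\ref{thm:acc}(i).} Let
\[ m_\sigma(x):=\frac1N\sum_{i=1}^N\sigma_i\sin\frac{\pi(x_i-\bar x_i)}{2t},\qquad W_\sigma:=\lambda^2\,\phi\circ m_\sigma, \]
and $K_\sigma:=\{m_\sigma\ge\frac12\}$. Then \eqref{eq:W} holds, and \eqref{eq:hoeff2} gives $\zeta=\exp(-N/16)$.

Both $\sin$ and $\phi$ have bounded first and second derivatives. Their Taylor remainders for an increment $a$ are therefore at most $C\min\{|a|,a^2\}\le C|a|^r$. With Jensen's inequality and \eqref{eq:lambda} we obtain
\[ |R_{m_\sigma}(x+h,x)|+|m_\sigma(x+h)-m_\sigma(x)|^r\le\frac{C\|h\|_r^r}{Nt^r}=\frac{C\|h\|_r^r}{\lambda^2}. \]
The identity
\[ R_{\phi\circ m}(x,z)=R_\phi(m(x),m(z))+\phi'(m(z))R_m(x,z) \]
now shows that $G_\sigma$ satisfies \eqref{eq:H} with an absolute constant $M_0$. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:acc}(ii) and (iii).} Fix a smooth $\chi:\IR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and vanishes on $[4,\infty)$. Let $v_\sigma:=N^{-1/q}\sigma$, so that $\|v_\sigma\|_q=1$, and define
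\begin{equation}\label{eq:W2}
\begin{aligned}
  W_\sigma(\bar x+\lambda w)&:=\lambda^2\chi(\|w\|_2^2)\,\phi(\langle v_\sigma,w\rangle),\\
  K_\sigma&:=\{\bar x+\lambda w:\ \|w\|_2\le2,\ \langle v_\sigma,w\rangle\ge\tfrac12\}.
\end{aligned}
\end{equation}
The point $x_\sigma$ corresponds to $w=N^{-1/p}\sigma$, for which $\|w\|_2\le1=\langle v_\sigma,w\rangle$. Hence \eqref{eq:W} holds, and \eqref{eq:hoeff2} gives $\zeta=\exp(-N^{2/q}/64)$. By the product rule,
\begin{equation}\label{eq:hess}
  |W_\sigma''(x)[h,h']|\le C\big(\|h\|_2+|\langle v_\sigma,h\rangle|\big)\big(\|h'\|_2+|\langle v_\sigma,h'\rangle|\big).
\end{equation}
The right-hand side is at most $4C\|h\|_p\|h'\|_p$. Thus Assumption~\ref{ass:F}(i) holds with an absolute constant $L_0$, for every $\lambda$. The choice $\lambda=\lambda_p$ proves (iii).

For (ii), \eqref{eq:lambda} means $\lambda=N^{1/2-1/p}=\|\bar x\|_2$. Every $x\in K_\sigma$ then has $\|x\|_2\le3\lambda\le3$, and so $\|h\|_2^2\le3Q_x(h)$. If $Q_x(h)<\infty$, the inequalities of Cauchy--Schwarz and H\"older give
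\begin{align*}
  \langle v_\sigma,h\rangle^2&\le N^{-2/q}\Big(\sum_i|x_i|^{2-p}\Big)Q_x(h)\\
  &\le N^{p/2-2/q}(3\lambda)^{2-p}Q_x(h)\le3Q_x(h).
\end{align*}
In the last step we used
\[ \frac p2-\frac2q=\frac{(2-p)^2}{2p}=(2-p)\Big(\frac1p-\frac12\Big). \]
Since $W_\sigma''$ vanishes outside $K_\sigma$, \eqref{eq:hess} yields $|W_\sigma''(x)[h,h]|\le CQ_x(h)$ for all $x$ and $h$. By Lemma~\ref{lem:breg}(ii), Assumption~\ref{ass:F}(ii) holds with $c_0=C/(p-1)$. \qed

\medskip
\emph{Proof of Proposition~\ref{pro:sharp}.} Let $F_N=W_\sigma$ be any of the functions \eqref{eq:W2} with $\lambda=N^{1/2-1/p}$. We have just verified Assumption~\ref{ass:F} with constants depending only on $p$. The points $\bar x$ and $x_\sigma$ lie in $B_2$, and $F_N$ vanishes near $\bar x$. By \eqref{eq:W} and \eqref{eq:lambda},
\[ \frac{R_{F_N}(x_\sigma,\bar x)}{\|x_\sigma-\bar x\|_{\tilde r}^{\tilde r}}=\frac{2\lambda^2}{Nt^{\tilde r}}=2t^{\,r-\tilde r}. \]
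This tends to infinity because $t\to0$. \qed

\section{Conclusions}

Once the smallness condition is dropped, the assumptions behind the dual TIGRA method separate sparsity penalties from the quadratic one. For $p=2$ the cost of global minimization is exponential in the number of unknowns. For $1<p<2$ the forward operator satisfies a remainder estimate in $\ell^{4/(4-p)}$, and the cost is a polynomial whose degree is independent of the accuracy.

For operators that satisfy \eqref{eq:H}, the order of the degree is optimal, and so is the exponent $\nu$ when $r<2$. For the smaller class defined by Assumption~\ref{ass:F}, two points remain open. We do not know how the optimal degree grows as $c\varrho\to\infty$, and we have located the optimal exponent of $1/\eps$ only between $\nu-1$ and $\nu$.

\section*{List of constants}

\begin{align*}
  &L,\ c&&\text{Assumption~\ref{ass:F}}\\
  &A,\ \varrho&&\text{Assumption~\ref{ass:min}}\\
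  &r,\ M&&\text{\eqref{eq:H}; see \eqref{eq:rM} and Remark~\ref{rem:hilbert}}\\
  &N=|I_0|,\quad k=\min\{N,\lfloor\kappa\rfloor\}&&\text{Section~\ref{sec:method}}\\
  &\Gamma=12\varrho M/(p-1),\quad\tau=(64\Gamma)^{-1/(r-p)}&&\text{\eqref{eq:const}}\\
  &\kappa=(A/\tau)^p,\quad\nu=p(2-r)/(2(r-p))&&\text{\eqref{eq:const}}\\
  &\Delta_j,\ \theta_j,\ \eta_j&&\text{\eqref{eq:level}}
\end{align*}

\begin{thebibliography}{99}

\bibitem{b15} S.~Barman, Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem, \emph{Proc. 47th ACM Symposium on Theory of Computing}, 2015.

\bibitem{bf66} R.~Bonic and J.~Frampton, Smooth functions on Banach manifolds, \emph{J. Math. Mech.} 15 (1966).

\bibitem{ddd04} I.~Daubechies, M.~Defrise and C.~De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, \emph{Comm. Pure Appl. Math.} 57 (2004).

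\bibitem{dl93} R.~A.~DeVore and G.~G.~Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{ekn89} H.~W.~Engl, K.~Kunisch and A.~Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, \emph{Inverse Problems} 5 (1989).

\bibitem{h63} W.~Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).

\bibitem{hkps07} B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl and O.~Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators, \emph{Inverse Problems} 23 (2007).

\bibitem{km26} B.~Kaltenbacher and P.~Manns, Locally-averaged McCormick relaxations for discretization-regularized inverse problems, arXiv:2601.01995, 2026.

\bibitem{k10} M.~Yu.~Kokurin, Convexity of the Tikhonov functional and iteratively regularized methods for solving irregular nonlinear operator equations, \emph{Comput. Math. Math. Phys.} 50 (2010).

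\bibitem{l22} J.~W.~Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, \emph{Math. Z.} 15 (1922).

\bibitem{l08} D.~A.~Lorenz, Convergence rates and source conditions for Tikhonov regularization with sparsity constraints, \emph{J. Inverse Ill-Posed Probl.} 16 (2008).

\bibitem{ma16} Y.~Mintz and A.~Aswani, Polynomial-time approximation for nonconvex optimization problems with an L1-constraint, arXiv:1609.08066, 2016.

\bibitem{ny83} A.~S.~Nemirovsky and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{r02} R.~Ramlau, A steepest descent algorithm for the global minimization of the Tikhonov functional, \emph{Inverse Problems} 18 (2002).

\bibitem{r03} R.~Ramlau, TIGRA -- an iterative algorithm for regularizing nonlinear ill-posed problems, \emph{Inverse Problems} 19 (2003).

\bibitem{rs06} E.~Resmerita and O.~Scherzer, Error estimates for non-quadratic regularization and the relation to enhancement, \emph{Inverse Problems} 22 (2006).

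\bibitem{s84} C.~Sch\"utt, Entropy numbers of diagonal operators between symmetric Banach spaces, \emph{J. Approx. Theory} 40 (1984).

\bibitem{vz89} L.~Vesel\'y and L.~Zaj\'{\i}\v{c}ek, Delta-convex mappings between Banach spaces and applications, \emph{Dissertationes Math.} 289 (1989).

\bibitem{w26} S.~Wang, Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability, arXiv:2601.09007, 2026.

\bibitem{warh15} W.~Wang, S.~W.~Anzengruber, R.~Ramlau and B.~Han, A global minimization algorithm for Tikhonov functionals with sparsity constraints, \emph{Appl. Anal.} 94 (2015); numbering as in arXiv:1401.0435.

\bibitem{zw16} M.~Zhong and W.~Wang, A global minimization algorithm for Tikhonov functionals with $p$-convex ($p\ge2$) penalty terms in Banach spaces, \emph{Inverse Problems} 32 (2016).

\end{thebibliography}

\end{document}
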